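\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\err}[1]{\mathcal{E}_{\mathrm{#1}}}
\newcommand{\qeda}{\hfill\ensuremath{\blacksquare}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\begin{frontmatter}

\title{The Exact Maximum Error of Locally Private Mean Estimation in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Estimating the means of $d$ numeric attributes held by $N$ users is a basic task of local differential privacy (LDP). Under $(\epsilon,\delta)$-LDP, Wang, Zhao, Yang and Ren bounded the largest of the $d$ errors by $O\big(\sqrt{d\ln(d/\beta)}/((\epsilon+2\delta)\sqrt N)\big)$ with probability $1-\beta$. In this paper, we determine the best possible bound up to a factor $1+o(1)$, as $d\to\infty$ and $\delta\to0$. For $\epsilon\le\ln(1+2\sqrt2)$ and fixed $\beta$, it is the root $\alpha$ of
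\[
\big(1-\alpha^2\tanh^2(\epsilon/2)\big)^{N/(2d)}\,\big(1-\alpha^2\big)^{N\delta/2}=\beta/d,
\]
whenever this root is at most $3/5$. This covers populations of order $d\ln d$, where the error does not vanish and is not determined by a variance. When the error vanishes, we also find its exact constant for budgets up to $\epsilon=o(d)$ and for all $\beta\le1/2$. Both values are attained without interaction, and sequential interaction does not improve them. For fully interactive protocols, the same formulas hold for all $\beta\le1/2$ with $\delta/(1-\beta)$ in place of $\delta$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Services that gather measurements from personal devices usually need only averages over their users. Local differential privacy (LDP) \cite{KLNRS,DJW} lets them obtain these averages without being trusted, because each user randomizes her record before it leaves her device. Pure LDP has a single budget $\epsilon$. Approximate LDP, or $(\epsilon,\delta)$-LDP, also allows an additive slack $\delta$.

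When a record has many attributes, one wants all the estimates to be accurate at once. Let $X_j$ be the mean of attribute $j$ over $N$ records in $[-1,1]^d$, and let $Z_j$ be its estimate. Wang, Zhao, Yang and Ren \cite[Theorem~5]{WZYR} gave an $(\epsilon,\delta)$-LDP mechanism such that, for small $\epsilon$ and with probability at least $1-\beta$,
\begin{align}\label{eq-source}
\max_j|Z_j-X_j|=O\left(\frac{\sqrt{d\ln(d/\beta)}}{(\epsilon+2\delta)\sqrt N}\right).
\end{align}

To our knowledge, the best possible bound of this kind has not been determined, even for $\delta=0$. The available lower bounds for the maximum error lose constant factors \cite{DJW}, and those for interactive protocols lose a logarithmic factor as well \cite{DR,ACST}. The exact constants known for private mean estimation concern mean squared error or asymptotic variance. These do not describe the maximum error at the smallest useful population size, $N\asymp d\ln(d/\beta)/\epsilon^2$.

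This paper replaces Eq.~(\ref{eq-source}) by asymptotic equalities. Our contributions are the following.
\begin{itemize}
\item First, for $\epsilon\le\ln(1+2\sqrt2)\approx1.34$, we show that the minimax error is asymptotic to the root $\alpha$ of
\begin{align}\label{eq-root}
\big(1-\alpha^2\tanh^2(\epsilon/2)\big)^{N/(2d)}\,\big(1-\alpha^2\big)^{N\delta/2}=\beta/d,
\end{align}
under the conditions of Theorem~\ref{thm-main}. The error need not tend to zero. For $\delta=0$ the root is $\coth(\epsilon/2)\sqrt{1-(\beta/d)^{2d/N}}$. It is attained by a biased estimator.
\item Second, for budgets up to $\epsilon=o(d)$, we show that a vanishing minimax error is asymptotic to $\sqrt{2d\ln(d/\beta)/(N(K+d\delta))}$ (Theorem~\ref{thm-all}). The constant $K$ solves an extremal problem on the Boolean cube. We give it in closed form for $\epsilon\le2.36$, and $K\sim2\epsilon$ for large $\epsilon$.
\item Third, we determine the effect of interaction on both formulas. Sequential interaction leaves them unchanged. Under the most permissive definition, in which only the whole transcript must be private, $\delta$ is replaced by $\delta/(1-\beta)$.
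\end{itemize}

Section~\ref{sec-related} discusses earlier work, and Section~\ref{sec-prelim} states the problem. Section~\ref{sec-upper} gives two mechanisms. Section~\ref{sec-lower} states the main theorems and proves that the mechanisms are optimal. Section~\ref{sec-conclusion} lists the cases that remain open.

\section{Related Work}\label{sec-related}

Duchi \textit{et al.} \cite{DJW} showed that the optimal expected maximum error of non-interactive pure protocols with $\epsilon\le1$ has order $\sqrt{d\ln d/(N\epsilon^2)}$. Nguy\^en \textit{et al.} \cite{Harmony} and N.~Wang \textit{et al.} \cite{PM} reached this order by sampling attributes. For larger budgets, Bhowmick \textit{et al.} \cite{Bhowmick} favor outputs in a Hamming ball around the input, and Chen \textit{et al.} \cite{CKO} apply one randomized response to several sampled coordinates. Our second mechanism belongs to a family that contains both designs. Two-level mechanisms, and the device of disclosing the input with probability $\delta$, appear in Kairouz \textit{et al.} \cite{KOV}. Bun \textit{et al.} \cite{BNS} showed that a very small $\delta$ does not help non-interactive protocols, up to a constant factor in $\epsilon$.

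For interactive protocols, Duchi and Rogers \cite{DR} obtained order-optimal bounds for losses that add over coordinates. Their fully interactive result needs $\delta=O(\min\{\epsilon,\epsilon^2\}/d^2)$ on the cube. Acharya \textit{et al.} \cite{ACST} treat all $\ell_p$ losses, with a logarithmic gap at $p=\infty$. Aliakbarpour \textit{et al.} \cite{AFRS} study the order of high-probability errors. Exact constants are known for unbiased estimation under squared loss, on the sphere \cite{AFT} and for scalar data at high privacy \cite{Scalar}. They are also known for the asymptotic variance in a fixed parametric model \cite{Steinberger}.

Several of our tools have precedents. The estimator in Section~\ref{sec-first} is an affine estimator tuned to a Hellinger affinity, in the manner of Juditsky and Nemirovski \cite{JN}. Our lower bound uses the rectangle property of protocols \cite{BJKS}. It gains the factor $\ln d$ by altering one coordinate at a time, an idea familiar from computing with noisy queries \cite{FRPU}.

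The constant $K$ is related to the largest level-1 Fourier weight of a subset of the cube. For this problem, see Fu \textit{et al.} \cite{FWY} at density $1/4$, Fang and Huang \cite{FH} at density $1/8$, and Yu \cite{Yu} at small densities. Like our appendix, \cite{FH} relies on cosine estimates.

\section{Preliminaries}\label{sec-prelim}

User $i\in\{1,\dots,N\}$ holds a record $x(i)\in[-1,1]^d$. The aggregator estimates $X_j=\frac1N\sum_ix_j(i)$ for every $j\in\{1,\dots,d\}$.

\subsection{Local Differential Privacy}

\begin{defn}
A randomizer $\mathcal M$ is $(\epsilon,\delta)$-LDP if, for all records $x,x'$ and all events $\mathcal Y$,
\begin{align}\label{eq-ldp}
\PP[\mathcal M(x)\in\mathcal Y]\le e^\epsilon\,\PP[\mathcal M(x')\in\mathcal Y]+\delta.
\end{align}
\end{defn}

In a protocol, each message is computed by one user from her record, her private coins, the public coins and the earlier messages. The transcript $\tau$ consists of the public coins and the messages. The estimate $Z$ is a function of $\tau$. We consider three nested classes.
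\begin{enumerate}
\item \textit{Non-interactive} (NI): each user sends one message through an $(\epsilon,\delta)$-LDP randomizer, which may depend on the public coins.
\item \textit{Sequentially interactive} (SI): the randomizer of user $i$ may also depend on the messages of users $1,\dots,i-1$.
\item \textit{Fully interactive} (FI): users may speak repeatedly. We require only that the laws of $\tau$ satisfy Eq.~(\ref{eq-ldp}) for any two datasets that differ in one record.
\end{enumerate}

\subsection{The Minimax Error}

\begin{defn}
A protocol has error at most $a$ if $\PP[\max_j|Z_j-X_j|\le a]\ge1-\beta$ on every dataset. The infimum of such $a$ over each class is denoted by $\err{NI}\ge\err{SI}\ge\err{FI}$.
\end{defn}

All asymptotic statements refer to a sequence of instances with
\begin{align}\label{eq-regime}
d\to\infty,\qquad\delta\to0,\qquad\epsilon+\ln(1/\epsilon)=o(d),\qquad0<\beta\le1/2.
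\end{align}
Subject to this, $N,\epsilon,\delta,\beta$ may depend on $d$ in any way, and $\delta=0$ is allowed. The symbol $\sim$ means that the ratio tends to $1$, and $\|\cdot\|$ is the Euclidean norm. Put
\[
L=\ln\frac d\beta,\qquad\lambda=e^\epsilon,\qquad\rho=\frac{\lambda-1}{\lambda+1},\qquad\bar\delta=\frac{\delta}{1-\beta}.
\]
For $|u|<1$, put
\[
\psi(u)=-\tfrac12\ln(1-u^2),\qquad\omega(u)=\artanh u-u,\qquad\varphi(u)=u-\ln(1+u).
\]
Then $\varphi=\psi-\omega$, with $\psi$ even and $\omega$ odd. The power series show that $\psi(u)/u^2$ increases with $|u|$ and lies in $[1/2,1]$ for $|u|\le0.7$, and that
\begin{align}\label{eq-series}
\varphi(u)\le\frac{u^2}{2(1-|u|)},\qquad|\omega(u)|\le\frac{|u|^3}{3(1-u^2)}.
\end{align}
We write $\alpha(\delta)$ for the root of Eq.~(\ref{eq-root}) in $(0,1)$, when there is one. Equivalently, $\alpha(\delta)$ solves
\begin{align}\label{eq-alpha}
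\frac Nd\,\psi(\rho\alpha)+N\delta\,\psi(\alpha)=L.
\end{align}

\subsection{Existing Solutions}

Mechanism-2 of \cite{WZYR} samples $k=\max\{1,\min\{d,\lfloor\epsilon/2.17\rfloor\}\}$ attributes and perturbs each with parameters $(\epsilon/k,\delta/k)$. It satisfies Eq.~(\ref{eq-source}), and its worst-case variance per attribute is $d/K'$, where
\begin{align}\label{eq-Kprime}
K'=k\left(\frac{e^{\epsilon/k}+2\delta/k-1}{e^{\epsilon/k}+1}\right)^2.
\end{align}

\begin{rem}
Theorem~2 of \cite{WZYR} states a bound with $\epsilon+2^d\delta$ in the denominator, for Mechanism-1 of that paper. That mechanism is not $(\epsilon,\delta)$-LDP in general. Its analysis checks Eq.~(\ref{eq-ldp}) only on single outputs, which is insufficient when $\delta>0$. For odd $d$, take $x=(1,\dots,1)$ and $x'=-x$, and let $\mathcal Y$ be the set of outputs with positive sum. Then $\PP[\mathcal M(x)\in\mathcal Y]-e^\epsilon\PP[\mathcal M(x')\in\mathcal Y]=2^{d-1}\delta$. We therefore take Eq.~(\ref{eq-source}) as the bound to improve.
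\end{rem}

\section{Mechanisms for Mean Estimation under $(\epsilon,\delta)$-LDP}\label{sec-upper}

As in \cite{DJW,WZYR}, each user first \textit{rounds} her record $x$ to a vector $V\in\{-1,1\}^d$ with independent coordinates and $\E V=x$. In both mechanisms she discloses $V$ with probability $\delta$ and otherwise uses an $(\epsilon,0)$-LDP randomizer. Such a mixture satisfies Eq.~(\ref{eq-ldp}).

\subsection{The First Solution: High Privacy}\label{sec-first}

Algorithm~\ref{alg-one} gives every attribute the same number of users. It weights their reports according to the target accuracy $a$, which shrinks the estimate toward zero.

\begin{algorithm}[htb]
\small
\caption{Balanced sampling with shrinkage}\label{alg-one}
\KwIn{records, privacy parameters $\epsilon,\delta$, and a target accuracy $a\in(0,1)$}
\KwOut{estimates $Z_1,\dots,Z_d$}
Order the users at random with the public coins. Split the first $dn$ positions into $d$ groups of size $n=\lfloor N/d\rfloor$\;
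Each user rounds her record to $V$ and discloses $V$ with probability $\delta$\;
A user of group $j$ who does not disclose sends $V_j$, flipped with probability $1/(\lambda+1)$\;
For each $j$, list the received signs $Y_k$ that concern attribute $j$. Set $r_k=1$ for a disclosed sign and $r_k=\rho$ for the others\;
\textbf{return} $Z_j=\sum_k\artanh(ar_k)Y_k\big/\sum_k\kappa_k$, where $\kappa_k=ar_k^2/(1-a^2r_k^2)$, or $Z_j=0$ if the list is empty\;
\end{algorithm}

\begin{lem}\label{lem-tail}
Conditionally on the set of disclosing positions,
\[
\PP[|Z_j-X_j|\ge a]\le2\exp\Big(-\sum_k\psi(ar_k)\Big).
\]
\end{lem}

\noindent\textbf{Proof.} The ordering is independent of the set of disclosing positions. Hence the senders $i_k$ of the signs form a uniform sample without replacement. Given the senders, the $Y_k$ are independent with means $r_kx_j(i_k)$.

A sample without replacement is negatively associated. In particular, the mean of a product of nonnegative increasing functions of distinct draws is at most the product of their means \cite{JP}. Therefore
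\[
\E\exp\Big(\sum_k\artanh(ar_k)Y_k\Big)=\E\prod_k\frac{1+ar_k^2x_j(i_k)}{\sqrt{1-a^2r_k^2}}\le\prod_k\frac{1+ar_k^2X_j}{\sqrt{1-a^2r_k^2}}.
\]
Since $1+ar_k^2X_j=(1-a^2r_k^2)(1+\kappa_k(X_j+a))$, the $k$-th factor is at most $\exp(-\psi(ar_k)+\kappa_k(X_j+a))$. Markov's inequality gives the upper tail. Negating the data gives the lower tail. \qeda

\begin{thm}\label{thm-up-one}
Suppose $\alpha(\delta)\le3/5$, and fix $\gamma\in(0,1/4)$. The following hold for large $d$.

(i) Algorithm~\ref{alg-one} with $a=(1+\gamma)\alpha(\delta)$ has error at most $a$, provided that
\begin{align}\label{eq-cond}
N\delta\,\alpha(\delta)^4\ln(1/\beta)=o(L^2).
\end{align}

(ii) Without this condition, some FI protocol has error at most $(1+\gamma)\alpha(\bar\delta)$.
\end{thm}

\noindent\textbf{Proof.} (i) Write $\alpha=\alpha(\delta)$. Let $\ell$ users disclose, of whom $\ell_j$ are in group $j$. By the Chernoff bound, $\ell\ge N\delta-\sqrt{2N\delta\ln(4/\beta)}$ except with probability $\beta/4$. In that case Eq.~(\ref{eq-cond}) gives $\ell\psi(\alpha)\ge N\delta\psi(\alpha)-o(L)$.

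Let $b=\gamma L/\psi(\rho\alpha)$. Then $b\ge\gamma L$, and $b\ge\gamma n$ by Eq.~(\ref{eq-alpha}). Since $\delta\to0$,
\[
\PP[\ell_j\ge b]\le(en\delta/b)^b\le(e\delta/\gamma)^{\gamma L}\le e^{-2L}.
\]
Outside these exceptional events, the sum in Lemma~\ref{lem-tail} is, for every $j$, at least
\[
(1+\gamma)^2\big[(n-\ell_j)\psi(\rho\alpha)+\ell\psi(\alpha)\big]\ge(1+\gamma)^2(1-\gamma-o(1))L\ge(1+\gamma/2)L.
\]
The failure probability is thus at most $\beta/4+de^{-2L}+2de^{-(1+\gamma/2)L}\le\beta$.

(ii) With probability $\beta-\beta/L$, the public coins tell everyone to stay silent. Otherwise, let $\delta'=\delta/(1-\beta+\beta/L)=(1-o(1))\bar\delta$, and run Algorithm~\ref{alg-one} with $a=(1+\gamma)\alpha(\bar\delta)$ and one change. Exactly the last $\lfloor\delta'N\rfloor$ positions disclose, and the groups are formed from the other positions.

The public coins tell a given user to disclose with probability at most $\delta$. For every other value of the coins, the transcript is $(\epsilon,0)$-private in her record. So the protocol is in the class FI.

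When the users speak, the sum in Lemma~\ref{lem-tail} is at least $(1+\gamma)^2(1-o(1))L\ge(1+\gamma)L$. The protocol then fails with probability at most $2\beta e^{-\gamma L}\le\beta/L$. \qeda

\begin{rem}\label{rem-cond}
Eq.~(\ref{eq-alpha}) gives $N(\rho^2/d+\delta)\alpha(\delta)^2\le2L$. So Eq.~(\ref{eq-cond}) follows from any one of these conditions: $\ln(1/\beta)=o(\ln d)$, $\delta=O(1/N)$, $d\delta=o(\rho^2)$, or $\alpha(\delta)\to0$.
\end{rem}

\subsection{The Second Solution: General Privacy Budgets}\label{sec-second}

For larger $\epsilon$, a user should report on several attributes jointly. Let $v$ be uniform on $\{-1,1\}^d$. A \textit{density} is a function $f\ge0$ on the cube with $\E f(v)=1$. Its mean vector is $m(f)=\E[f(v)v]$. Define
\begin{align}\label{eq-K}
K=\max\{\|m(f)\|^2:\ f\text{ is a density and }\max f\le\lambda\min f\},
\end{align}
and let $U(t)=\max_{\|w\|=1}\E(\langle w,v\rangle-t)_+$. By Hoeffding's inequality, for $t\ge0$,
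\begin{align}\label{eq-U}
U(t)\le\int_t^\infty e^{-s^2/2}\,ds\le2e^{-t^2/2}.
\end{align}

\begin{lem}\label{lem-K}
(i) $\sqrt K$ is the unique root of $(\lambda-1)U(t)=t$, and $\rho\le\sqrt K\le\sqrt{2\epsilon}+2$.

(ii) For $d\ge2$,
\[
K=\begin{cases}\rho^2,&\text{if }\lambda\le1+2\sqrt2,\\[2pt]2\big(\frac{\lambda-1}{\lambda+3}\big)^2,&\text{if }1+2\sqrt2\le\lambda\le5+4\sqrt2.\end{cases}
\]

(iii) If $\epsilon\to\infty$ and $\epsilon=o(d)$, then $K\sim2\epsilon$.
\end{lem}

\noindent\textbf{Proof.} (i) Let $\|w\|=1$, $S=\langle w,v\rangle$ and $t\ge0$. For $f$ as in Eq.~(\ref{eq-K}) with minimum $c$,
\begin{align*}
\langle w,m(f)\rangle-t=\E[f\cdot(S-t)]&\le c\big[\lambda\E(S-t)_+-\E(t-S)_+\big]\\
&=c\big[(\lambda-1)\E(S-t)_+-t\big].
\end{align*}
Equality holds when $f$ is proportional to $1+(\lambda-1)\mathbf 1[S>t]$. Hence $\sqrt K\le t$ if and only if $(\lambda-1)U(t)\le t$. The function $U$ is continuous and nonincreasing, so the first claim follows. The two bounds follow from $U(t)\ge(1-t)/2$ and Eq.~(\ref{eq-U}).

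(ii) Lemma~\ref{lem-stoploss} in the appendix gives $U(t)=\max\{(1-t)/2,(\sqrt2-t)/4\}$ on $[0,1]$. So the root is $\max\{\rho,\sqrt2(\lambda-1)/(\lambda+3)\}$ whenever this number is at most $1$. That is the case for $\lambda\le5+4\sqrt2$, and the two terms cross at $\lambda=1+2\sqrt2$.

(iii) Fix $\gamma\in(0,1)$, and take equal weights and $t=\sqrt{2(1-\gamma)\epsilon}$. Since $t\to\infty$ and $t=o(\sqrt d)$, Cram\'er's moderate deviation theorem gives $U(t)\ge\PP[S\ge t+1]=e^{-(1+o(1))t^2/2}$. Hence $(\lambda-1)U(t)>t$ eventually. The upper bound is in (i). \qeda

\begin{rem}
Yu \cite[Theorem~4]{Yu} proved that $U(t)<\E(g-t)_+$ for all $t$ above an absolute constant, where $g$ is standard normal. Combine this with Lemma~\ref{lem-K}(i) and the central limit theorem. For each fixed $\epsilon$ above an absolute constant, it follows that $\sqrt K$ converges as $d\to\infty$ to the root of $(\lambda-1)\E(g-t)_+=t$.
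\end{rem}

Algorithm~\ref{alg-two} uses a maximizer of Eq.~(\ref{eq-K}) as multiplicative noise. In the two ranges of Lemma~\ref{lem-K}(ii), this is randomized response on one sampled attribute and on a sampled pair, respectively.

\begin{algorithm}[htb]
\small
\caption{Perturbation with an extremal density}\label{alg-two}
\KwIn{a record $x$, parameters $\epsilon,\delta$, and a maximizer $f$ of Eq.~(\ref{eq-K}) with $m=m(f)$}
\KwOut{a perturbed record $x^*$}
Round $x$ to $V$, and let $I_0=(1-\delta)K/d+\delta$\;
With probability $\delta$, \textbf{return} $x^*=V/I_0$\;
Otherwise draw $\xi\in\{-1,1\}^d$ with density $f$, and a uniform shift $s$ modulo $d$\;
\textbf{return} $x^*$ with $x_j^*=m_{j+s}\,\xi_{j+s}V_j/I_0$\;
\end{algorithm}

\begin{thm}\label{thm-up-two}
For all $N,d\ge1$, $\epsilon>0$ and $\delta\in[0,1]$, Algorithm~\ref{alg-two} is $(\epsilon,\delta)$-LDP. With probability at least $1-\beta$, the estimate $Z=\frac1N\sum_ix^*(i)$ satisfies
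\[
\max_j|Z_j-X_j|\le\sqrt{\frac{2\ln(2d/\beta)}{NI_0}}+\frac{2\ln(2d/\beta)}{3NI_0}.
\]
\end{thm}

\noindent\textbf{Proof.} Given $s$ and $V$, each value of the vector $(\xi_{j+s}V_j)_j$ has probability between $2^{-d}\min f$ and $2^{-d}\lambda\min f$. So the second branch is $(\epsilon,0)$-LDP.

Averaging over $\xi$ and $s$ gives $\E x_j^*=x_j$ and $\E(x_j^*)^2=1/I_0$. Also $|x_j^*-x_j|\le2/I_0$. Bernstein's inequality and a union bound over $j$ complete the proof. \qeda

\section{Optimality of the Mechanisms under $(\epsilon,\delta)$-LDP}\label{sec-lower}

We now state the two main theorems. Both assume Eq.~(\ref{eq-regime}).

\begin{thm}\label{thm-main}
Let $\epsilon\le\ln(1+2\sqrt2)$ and $\alpha(\delta)\le3/5$. Then
\[
\err{FI}\sim\alpha(\bar\delta)\qquad\text{and}\qquad\err{NI}\ge\err{SI}\ge(1-o(1))\,\alpha(\delta).
\]
If Eq.~(\ref{eq-cond}) holds, for example under any condition of Remark~\ref{rem-cond}, then $\err{NI}\sim\err{SI}\sim\alpha(\delta)$.
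\end{thm}

\begin{thm}\label{thm-all}
If $dL=o(N(K+d\delta))$, then
\[
\err{NI}\sim\err{SI}\sim\sqrt{\frac{2d\ln(d/\beta)}{N(K+d\delta)}}\qquad\text{and}\qquad\err{FI}\sim\sqrt{\frac{2d\ln(d/\beta)}{N(K+d\bar\delta)}}.
\]
\end{thm}

Throughout this section, $I=K/d+\delta$. By Lemma~\ref{lem-K}(i) and Eq.~(\ref{eq-regime}), $I\to0$ and $\ln(1/I)=o(d)$.

\subsection{What a Transcript Reveals about One User}

Let $v,v'$ be independent and uniform on the cube. For a density $f$, put
\[
D(f)=\E\big(f(v)-\lambda f(v')\big)_+\in[0,1].
\]
This number vanishes exactly for the densities allowed in Eq.~(\ref{eq-K}).

\begin{lem}\label{lem-one-user}
Every density $f$, with $m=m(f)$ and $D=D(f)$, satisfies
\begin{align}
\|m\|&\le\sqrt K+6\sqrt d\,D^{3/4},\label{eq-a}\\
\|m\|&\le\sqrt{2\epsilon}+2+\sqrt d\,D.\label{eq-b}
\end{align}
Consequently, uniformly in $f$,
\begin{align}\label{eq-c}
\|m\|^2\le(1+o(1))(K+dD).
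\end{align}
\end{lem}

\noindent\textbf{Proof.} Assume $m\ne0$. Let $S(v)=\langle m,v\rangle/\|m\|$, so that $\|m\|=\E[fS]$ and $|S|\le\sqrt d$. Put $t=\sqrt K$ and $h=(t-S)_+/\E(t-S)_+$. Lemma~\ref{lem-K}(i) gives $\lambda\E(S-t)_+\le\E(t-S)_+$. Therefore
\begin{align*}
\|m\|-t&=\E[f\cdot(S-t)_+]-\E[f\cdot(t-S)_+]\\
&\le\E\big[(S(v)-t)_+\,h(v')\,(f(v)-\lambda f(v'))\big]\le\sqrt d\;\E[hg],
\end{align*}
where $g(v')=\E_v(f(v)-\lambda f(v'))_+$. Since $0\le g\le1$ and $\E g=D$, H\"older's inequality gives $\E[hg]\le(\E h^4)^{1/4}D^{3/4}$.

From $\E S^2=1$ and $\E S^4\le3$ we get $\E|S|\ge1/\sqrt3$. So $\E(t-S)_+\ge\max\{t,1/(2\sqrt3)\}$, and
\[
(\E h^4)^{1/4}\le\frac{t+3^{1/4}}{\max\{t,1/(2\sqrt3)\}}\le1+2\cdot3^{3/4}<6.
\]
This proves Eq.~(\ref{eq-a}).

Next, write $f=\min\{f,\lambda\}+(f-\lambda)_+$. Jensen's inequality in $v'$ gives $\E(f-\lambda)_+\le D$, so the second part contributes at most $\sqrt dD$ to $\E[fS]$. The first part contributes at most $b+\lambda U(b)$ for any $b\ge0$. Taking $b=\sqrt{2\epsilon}$ and using Eq.~(\ref{eq-U}) proves Eq.~(\ref{eq-b}).

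Finally, fix $\eta\in(0,1)$. If $D\le(\eta/36)^2$, then Eq.~(\ref{eq-a}) gives
\[
\|m\|^2\le(1+\eta)K+36(1+1/\eta)dD^{3/2}\le(1+\eta)(K+dD).
\]
Otherwise Eq.~(\ref{eq-b}) and $\epsilon=o(d)$ give $\|m\|^2\le(1+\eta)dD$ for large $d$. \qeda

We apply the lemma to posterior distributions. Fix an FI protocol. For $\theta\in(-1,1)^d$, let $\PP_\theta$ be the law under which all entries $x_j(i)$ are independent signs with means $\theta_j$. Let $J=\{j:\theta_j=0\}$, and define
\[
f_i(v)=2^{|J|}\,\PP_\theta[x_J(i)=v_J\mid\tau],\qquad m_i=m(f_i),\qquad D_i=D(f_i).
\]
These depend on $\theta$ and $\tau$. We have $m_{ij}=\E_\theta[x_j(i)\mid\tau]$ for $j\in J$, and $m_{ij}=0$ otherwise. Let $\mathbf e_j$ be the $j$-th unit vector.

\begin{lem}\label{lem-posterior}
(i) For $j\in J$ and $|u|<1$, the law of $\tau$ under $\PP_{\theta+u\mathbf e_j}$ has density $\prod_i(1+um_{ij})$ with respect to its law under $\PP_\theta$.

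(ii) $\E_\theta(\sum_im_{ij})^2=\E_\theta\sum_im_{ij}^2$.

(iii) $\E_\theta D_i\le\delta$. For an SI protocol, also $\E_\theta(\sum_iD_i-N\delta)_+\le\sqrt{N\delta}$.
\end{lem}

\noindent\textbf{Proof.} The likelihood of a transcript is a product with one factor for each user, and that factor depends on no other record. So the records remain independent given $\tau$.

The likelihood ratio of the data in (i) is $\prod_i(1+ux_j(i))$. Its conditional mean given $\tau$ is the stated density. For $i\ne i'$ and $j\in J$, the product $m_{ij}m_{i'j}=\E_\theta[x_j(i)x_j(i')\mid\tau]$ has mean zero, which gives (ii).

By Bayes' rule, $f_i(v)$ is the density of the law of $\tau$ given $x_J(i)=v_J$, with respect to the law of $\tau$. The conditional laws for $v$ and $v'$ are mixtures, with the same weights, over pairs of datasets that differ only in record $i$. So they satisfy Eq.~(\ref{eq-ldp}). Applying it to the event $\{f_i(v)>\lambda f_i(v')\}$ gives $\E_\theta(f_i(v)-\lambda f_i(v'))_+\le\delta$. Averaging over $v,v'$ gives $\E_\theta D_i\le\delta$.

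In an SI protocol, $D_i$ is determined by $\theta$, the public coins and the first $i$ messages. The same argument bounds its conditional mean, given the coins and the first $i-1$ messages, by $\delta$. Thus $\sum_iD_i-N\delta$ is at most a centered martingale whose variance is at most $\sum_i\E_\theta D_i^2\le N\delta$. \qeda

\subsection{A Lower Bound for the Maximum Error}

Write $\tilde\delta=\delta$ for the class SI and $\tilde\delta=\bar\delta$ for the class FI. Let $\alpha$ be the value claimed for that class in Theorem~\ref{thm-main} or Theorem~\ref{thm-all}. In either case $\alpha\le3/5$ for large $d$, and
\begin{align}\label{eq-scale}
NI\alpha^2=\Theta(L).
\end{align}
For Theorem~\ref{thm-main}, this uses Eq.~(\ref{eq-alpha}) and $K=\rho^2$.

We argue by contradiction. If the lower bound fails, then for some fixed $\gamma\in(0,1/4)$ there are protocols with error at most $(1-2\gamma)\alpha$ along a subsequence. We work with these protocols in both proofs. Put
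\[
a=(1-\gamma)\alpha,\qquad\mathcal C=\{ka/L:\ k\in\mathbb Z,\ |k|\le L/6\},
\]
\[
H_j=\min_{c\in\mathcal C}\ \max_{u\in\{c-a,\,c+a\}}\ \sum_i\varphi(um_{ij}).
\]
Up to a linear term, $H_j$ measures the evidence in $\tau$ against the most plausible pair of values of $\theta_j$ at distance $2a$. The next lemma says that this evidence must average about $L$.

\begin{lem}\label{lem-converse}
Let $A,B\ge0$ be deterministic, with $B=O(\alpha^2)$. Suppose that for every $\theta$,
\[
\frac1d\sum_jH_j\le A+B\sum_iD_i+\Delta,
\]
where $\Delta\ge0$ and $\sup_\theta\E_\theta\Delta=o(L)$. Then $A+BN\tilde\delta\ge(1-o(1))L$.
\end{lem}

\noindent\textbf{Proof.} Call coordinate $j$ \textit{wrong} if $|Z_j-\theta_j|\ge a$, and let $\mathcal S$ be the event that no coordinate is wrong. By Hoeffding's inequality,
\[
\PP_\theta\big[\max_j|X_j-\theta_j|\ge\gamma\alpha\big]\le2de^{-N\gamma^2\alpha^2/2}=o(\beta),
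\]
because $N\alpha^2/L=\Theta(1/I)\to\infty$. Hence $\PP_\theta[\mathcal S^c]\le\beta'$ for all $\theta$, where $\beta'=(1+o(1))\beta$.

Let $G=\{c\pm a:c\in\mathcal C\}$. This set has $O(L)$ elements, excludes $0$, and lies in $[-7a/6,7a/6]\subset[-0.7,0.7]$. Draw the $\theta_j$ independently. Each is $0$ with probability $1-1/L$ and is otherwise uniform on $G$. Below, $\PP$ and $\E$ include this draw.

Suppose $(\theta,\tau)\in\mathcal S$ and $\theta_j=0$, and let $c$ attain the minimum in $H_j$. One of the two points $u=c\pm a$ satisfies $|Z_j-u|\ge a$. For the pair $(\theta+u\mathbf e_j,\tau)$, coordinate $j$ is then the only wrong one. Passing to this pair multiplies the prior weight by at least $1/(L|G|)$. By Lemma~\ref{lem-posterior}(i), it multiplies the likelihood by
\[
\exp\Big(u\sum_im_{ij}-\sum_i\varphi(um_{ij})\Big)\ge e^{-2aW_j-H_j},\qquad W_j=\Big|\sum_im_{ij}\Big|.
\]
For fixed $j$ this map is injective. The events ``$j$ is the only wrong coordinate'' are disjoint subsets of $\mathcal S^c$. Therefore
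\[
\beta'\ge\frac1{L|G|}\sum_j\E\big[\mathbf 1_{\mathcal S}\,\mathbf 1[\theta_j=0]\,e^{-2aW_j-H_j}\big].
\]
Let $p=\frac1d\sum_j\PP[\mathcal S,\theta_j=0]$. Then $p\ge\PP[\mathcal S]-1/L$, so $p\ge(1-o(1))\PP[\mathcal S]\ge(1-o(1))(1-\beta)$. Jensen's inequality gives
\begin{align}\label{eq-jensen}
\ln\frac{dp}{L|G|\beta'}\le\frac1{pd}\,\E\Big[\mathbf 1_{\mathcal S}\sum_jH_j\Big]+\frac{2a}{pd}\,\E\sum_jW_j.
\end{align}
The left side is $L-O(\ln L)$. By the Cauchy--Schwarz inequality, Lemma~\ref{lem-posterior} and Eq.~(\ref{eq-c}),
\[
\frac1d\,\E\sum_jW_j\le\Big(\frac1d\,\E\sum_i\|m_i\|^2\Big)^{1/2}=O(\sqrt{NI}).
\]
So the last term of Eq.~(\ref{eq-jensen}) is $O(\sqrt L)$ by Eq.~(\ref{eq-scale}). It follows that
\[
(1-o(1))L\le\frac{\PP[\mathcal S]}{p}\,A+\frac Bp\,\E\Big[\mathbf 1_{\mathcal S}\sum_iD_i\Big].
\]
By Lemma~\ref{lem-posterior}(iii), the last expectation is at most $N\delta$ for an FI protocol. For an SI protocol it is at most $\PP[\mathcal S]N\delta+\sqrt{N\delta}$, and $B\sqrt{N\delta}=O(\sqrt L)$. The lower bounds on $p$ now give the claim in both cases. \qeda

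\medskip
\noindent\textbf{Proof of Theorem~\ref{thm-all}.} Here $a\to0$. Take $c=0$ in the definition of $H_j$. By Eqs.~(\ref{eq-series}) and (\ref{eq-c}),
\[
\frac1d\sum_jH_j\le\frac{a^2}{2(1-a)d}\sum_i\|m_i\|^2\le(1+o(1))\frac{a^2}2\Big(\frac{NK}d+\sum_iD_i\Big).
\]
Lemma~\ref{lem-converse} gives $(1-o(1))L\le\frac{a^2}2N(K/d+\tilde\delta)=(1-\gamma)^2L$, a contradiction. This proves the lower bounds.

Theorem~\ref{thm-up-two} gives the upper bound for NI, since $I_0\sim I$ and $L=o(NI)$. For FI, let everyone stay silent with probability $\beta-\beta/L$. Otherwise run Algorithm~\ref{alg-two} with $\delta'=\delta/(1-\beta+\beta/L)$, and apply Theorem~\ref{thm-up-two} with failure probability $\beta/L$. The transcript is $(\epsilon,\delta)$-private, and $\ln(2dL/\beta)\sim L$. \qeda

\subsection{The Lower Bound When the Error Does Not Vanish}

When $a$ is of constant order, the odd part $\omega$ of $\varphi$ matters. A protocol with skewed posteriors can gather more evidence against $a$ than against $-a$. The next lemma shows that shifting the pair $\pm a$ removes this advantage.

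\begin{lem}\label{lem-shift}
Let $0<a\le3/5$, $0<r\le1$, $Q_1,Q_2\ge0$ and $|Q_3|\le Q_1$. Put
\[
\Psi(u)=Q_1\psi(ru)+Q_2\psi(u),\qquad\Omega(u)=Q_3\,\omega(ru).
\]
Then some $c\in\mathcal C$ satisfies $(\Psi-\Omega)(c\pm a)\le(1+10/L)\Psi(a)$ for both signs.
\end{lem}

\noindent\textbf{Proof.} If $Q_3=0$, take $c=0$. By reflection, assume $Q_3>0$. On $(0,1/\sqrt2]$, the function $\Omega(u)/u^3$ increases, while
\[
\frac{\Psi'(u)}{u^3}=\frac{Q_1r^2}{u^2(1-r^2u^2)}+\frac{Q_2}{u^2(1-u^2)}
\]
decreases. So $\Omega/\Psi'$ increases there. Also $\Omega(u)/\Psi'(u)\le u^2/3$ by Eq.~(\ref{eq-series}).

Let $g(c)=\Psi(a)-\Psi(a-c)-\Omega(a-c)$. Then $g(0)<0$, and convexity of $\Psi$ gives
\begin{align}\label{eq-g}
g(c)\ge c\,\Psi'(a-c)-\Omega(a-c).
\end{align}
Since $(5a/6)^2/3<a/6$, we have $g(a/6)>0$. So $g$ has a zero $c\in(0,a/6)$, and at this zero $(\Psi-\Omega)(c-a)=\Psi(a)$. As $a+c\le0.7<1/\sqrt2$, Eq.~(\ref{eq-g}) also gives
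\[
c\le\frac{\Omega(a-c)}{\Psi'(a-c)}\le\frac{\Omega(a+c)}{\Psi'(a+c)}.
\]
Hence $\Psi(a+c)-\Psi(a)\le c\Psi'(a+c)\le\Omega(a+c)$, that is, $(\Psi-\Omega)(c+a)\le\Psi(a)$.

For $|u|\le7a/6$ we have
\[
|\Omega'(u)|\le|\Psi'(u)|\le2|u|(Q_1r^2+Q_2)\le5\Psi(a)/a.
\]
So rounding $c$ down to a multiple of $a/L$ changes either value by at most $10\Psi(a)/L$. \qeda

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm-main}.} The upper bounds are Theorem~\ref{thm-up-one}. For the lower bounds, recall that $K=\rho^2$ and $\rho\le2-\sqrt2$. Put $r=(1+\gamma)\rho<1$ and $D_0=(\gamma/20)^4$. Given $\theta$ and $\tau$, we divide the users into three cases. Throughout, $|u|\le7a/6$.

\textbf{Case 1: $D_i\le D_0$ and $\|m_i\|\le r$.} The function $\varphi(y)/y^2=\int_0^1s(1+sy)^{-1}ds$ is convex. Put $y_{ij}=m_{ij}/r\in[-1,1]$. Interpolating between $ru$ and $-ru$ gives
\[
\varphi(um_{ij})\le y_{ij}^2\Big[\frac{1+y_{ij}}2\varphi(ru)+\frac{1-y_{ij}}2\varphi(-ru)\Big]=y_{ij}^2\psi(ru)-y_{ij}^3\omega(ru).
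\]
Moreover, $\sum_jy_{ij}^2\le1$.

\textbf{Case 2: $D_i>D_0$.} Let $\Lambda$ be the set of these users. Since $\varphi$ is convex and $\varphi(0)=0$,
\[
\varphi(um_{ij})\le|m_{ij}|\,\psi(u)-m_{ij}\,\omega(u).
\]
Here $|\omega(u)|\le a^2$ by Eq.~(\ref{eq-series}). By Eq.~(\ref{eq-b}), $\sum_j|m_{ij}|\le\sqrt d\,\|m_i\|\le(1+o(1))dD_i$.

\textbf{Case 3: $D_i\le D_0$ and $\|m_i\|>r$.} Eq.~(\ref{eq-a}) gives $\frac\gamma{1+\gamma}\|m_i\|\le6\sqrt dD_i^{3/4}$. By the choice of $D_0$, this implies $\|m_i\|^2\le dD_i/6$. Eq.~(\ref{eq-series}) gives $\varphi(um_{ij})\le3a^2m_{ij}^2$. The sum of this bound over $j$ is at most $\psi(a)dD_i$.

For each $j$, apply Lemma~\ref{lem-shift} with
\[
Q_1=\sum_{\text{Case 1}}y_{ij}^2,\qquad Q_2=\sum_{i\in\Lambda}|m_{ij}|,\qquad Q_3=\sum_{\text{Case 1}}y_{ij}^3.
\]
Adding the remaining terms and summing over $j$, we obtain
\begin{align}\label{eq-H}
\frac1d\sum_jH_j\le(1+o(1))\Big[\frac Nd\psi(ra)+\psi(a)\sum_iD_i\Big]+\Delta,
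\end{align}
where $\Delta=\frac{a^2}d\sum_j\big|\sum_{i\in\Lambda}m_{ij}\big|$ and the $o(1)$ does not depend on $\theta$ or $\tau$.

It remains to bound $\E_\theta\Delta$. For a set $T$ of users and $\sigma\in\{-1,1\}^d$, let $\Gamma(T,\sigma)=\sum_{i\in T}\sum_{j\in J}\sigma_jx_j(i)$. Let $\hat\sigma_j$ be the sign of $\sum_{i\in\Lambda}m_{ij}$. For fixed $\theta$, both $\Lambda$ and $\hat\sigma$ are functions of $\tau$. Hence $\E_\theta\Delta=\frac{a^2}d\E_\theta\Gamma(\Lambda,\hat\sigma)$.

Fix $s>0$ and put $b=s^2d/2+\ln(1/I)$. For fixed $T$ and $\sigma$, the variable $\Gamma(T,\sigma)$ is a sum of at most $d|T|$ independent uniform signs, so $\E_\theta e^{s\Gamma(T,\sigma)-b|T|}\le I^{|T|}$. Summing over all $(T,\sigma)$ and using Jensen's inequality,
\[
s\,\E_\theta\Gamma(\Lambda,\hat\sigma)-b\,\E_\theta|\Lambda|\le\ln\big(2^d(1+I)^N\big)\le d+NI.
\]
Lemma~\ref{lem-posterior}(iii) gives $\E_\theta|\Lambda|\le NI/D_0$. Therefore
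\[
\frac{\E_\theta\Delta}{a^2NI}\le\frac s{2D_0}+\frac{\ln(1/I)}{sdD_0}+\frac1{sNI}+\frac1{sd}.
\]
The last three terms tend to zero, and $s$ is arbitrary. By Eq.~(\ref{eq-scale}), $\sup_\theta\E_\theta\Delta=o(L)$.

Lemma~\ref{lem-converse} now applies to Eq.~(\ref{eq-H}). Since $ra=(1-\gamma^2)\rho\alpha$ and $a\le(1-\gamma^2)\alpha$, it gives
\[
(1-o(1))L\le\frac Nd\psi(ra)+N\tilde\delta\,\psi(a)\le(1-\gamma^2)^2L.
\]
This is a contradiction. \qeda

\subsection{Comparison with Related Work}

For $\epsilon\le1$, our results replace the denominator $\epsilon+2\delta$ in Eq.~(\ref{eq-source}) by a quantity of order $\sqrt{\epsilon^2+d\delta}$. The gain is unbounded when $\delta\gg\epsilon^2/d$. When $\delta=o(\epsilon^2/d)$, the slack $\delta$ does not improve even the leading constant, so the disclosure step can be dropped at no asymptotic cost.

For $\delta=0$, the constant $K$ takes the place of $K'$ from Eq.~(\ref{eq-Kprime}). The two agree up to $\epsilon=\ln(1+2\sqrt2)$, which is exactly where reporting a single attribute stops being optimal in Theorem~\ref{thm-all}. At $\epsilon=2$ we have $K\approx0.76$ and $K'\approx0.58$. For $1\ll\epsilon\ll d$ we have $K\sim2\epsilon$ and $K'\approx0.29\epsilon$.

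Compared with \cite{DJW,DR,ACST}, our lower bounds contain the full factor $\sqrt{\ln(d/\beta)}$ with its exact constant, and they hold under full interaction. Theorem~\ref{thm-main} also goes beyond any formula based on variances. Since $\psi(u)>u^2/2$ for $u\ne0$, a nonvanishing $\alpha(\delta)$ is smaller by a constant factor than the Gaussian prediction $\sqrt{2dL/(N(\rho^2+d\delta))}$.

\section{Conclusion}\label{sec-conclusion}

We have determined, up to a factor $1+o(1)$, the smallest maximum error with which many means can be estimated under $(\epsilon,\delta)$-LDP. The results cover vanishing errors for budgets up to $o(d)$, and errors up to $3/5$ for $\epsilon\le\ln(1+2\sqrt2)$.

Within Eq.~(\ref{eq-regime}), the exact constant remains open in three cases. The first is an error above $3/5$. The second is a nonvanishing error with $\epsilon>\ln(1+2\sqrt2)$. The third concerns the classes NI and SI when Eq.~(\ref{eq-cond}) fails, where Theorems~\ref{thm-up-two} and \ref{thm-main} still agree up to a constant factor.

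\appendix
\section{The Function $U$ on $[0,1]$}

\begin{lem}\label{lem-stoploss}
For $d\ge2$ and $0\le t\le1$, we have $U(t)=\max\{(1-t)/2,\ (\sqrt2-t)/4\}$.
\end{lem}

\noindent\textbf{Proof.} The two values are attained by $w=\mathbf e_1$ and $w=(\mathbf e_1+\mathbf e_2)/\sqrt2$. They coincide at $t_1=2-\sqrt2$. Since $U$ is convex, it suffices to prove the upper bound at $0$, $t_1$ and $1$.

Let $S=\langle w,v\rangle$, where $\|w\|=1$ and, without loss of generality, all $w_j\ge0$. At $t=0$ we have $\E S_+=\E|S|/2\le1/2$. Now let $t\in\{t_1,1\}$, and suppose that
\begin{align}\label{eq-contra}
\E(S-t)_+>(\sqrt2-t)/4.
\end{align}
Below, a number in square brackets refers to $t=1$, and the number before it refers to $t=t_1$.

Let $\chi(s)=s^2-4t(|s|-t)_+$, which is the squared distance from $s$ to $\{0,\pm2t\}$. Eq.~(\ref{eq-contra}) says that $\E\chi(S)<(\sqrt2t-1)^2$. Put $\kappa=2t^2/\pi^2$. Then
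\[
\chi(s)\ge\operatorname{dist}(s,2t\mathbb Z)^2\ge\kappa\big(1-\cos(\pi s/t)\big).
\]
Taking expectations,
\[
\prod_j\cos(\pi w_j/t)>1-(\sqrt2t-1)^2/\kappa>0.57\ \ [0.15].
\]
Write $w=tk+z$, with nonnegative integers $k_j$ and $|z_j|\le t/2$. The product equals $(-1)^{\sum_jk_j}\prod_j\cos(\pi z_j/t)$. So $\sum_jk_j$ is even, and hence so is $\|k\|^2$. Since $\cos y\le e^{-y^2/2}$ for $|y|\le\pi/2$, the product is at most $e^{-\|z\|^2/\kappa}$. This gives $\|z\|^2<0.04\ [0.385]$.

From $\big|t\|k\|-1\big|\le\|z\|$ we get $0<\|k\|^2<4.2\ [2.7]$. So the nonzero entries of $k$ are $(1,1)$, or else $t=t_1$ and they are $(2)$ or $(1,1,1,1)$. We place these entries first.

Write $S=T+R$, where $T$ is the part of the sum on the support of $k$, and let $\sigma^2=\E R^2\le\|z\|^2$. By symmetry of $R$, for $y\ne0$,
\[
\E(y+R)_+=y_++\tfrac12\E(|R|-|y|)_+\le y_++\frac{\sigma^2}{8|y|}.
\]
Thus, if $T$ never equals $t$,
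\begin{align}\label{eq-split}
\E(S-t)_+\le\E(T-t)_++\frac{\sigma^2}8\,\E\frac1{|T-t|}.
\end{align}

\textbf{Case 1: entries $(1,1,1,1)$ and $t=t_1$.} With probability $1/8$ the first four signs agree, and then $|T|\ge4t-2\|z\|\ge4t-0.4$. The function $(|s|-2t)_+^2$ is convex and at most $\chi(s)$. Jensen's inequality in $R$ gives $\E\chi(S)\ge(2t-0.4)^2/8>0.07$. But $(\sqrt2t_1-1)^2<0.03$, a contradiction.

\textbf{Case 2: entry $(2)$ and $t=t_1$.} Here $w_1=\sqrt{1-\sigma^2}>0.979$, so $w_1-t>0.39$ and $w_1+t>1.56$. Eq.~(\ref{eq-split}) and $w_1\le1-\sigma^2/2$ give
\[
\E(S-t)_+\le\tfrac12(w_1-t+0.41\sigma^2)\le\tfrac12(1-t)=\tfrac14(\sqrt2-t).
\]
This contradicts Eq.~(\ref{eq-contra}).

\textbf{Case 3: entries $(1,1)$.} Let $A=w_1+w_2\le\sqrt2$ and $B=|w_1-w_2|$. The identity $\|z\|^2=1-2tA+2t^2$ gives $A>1.405\ [1.307]$. So
\[
2\sigma^2+B^2=2-A^2<0.026\ \ [0.292],
\]
and in particular $B<t<A$. With $F(A)=A/(A^2-t^2)+1/t$, Eq.~(\ref{eq-split}) becomes
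\[
4\,\E(S-t)_+\le A-t+\frac{\sigma^2}4F(A)+\frac{\sigma^2B^2}{4t(t^2-B^2)}.
\]
The last term is at most $0.06B^2\le B^2/(\sqrt2+A)$.

Next, $F(A)(\sqrt2+A)<8$. Indeed, $F$ is decreasing. For $t=t_1$ the product is at most $2.57\cdot2.83$. For $t=1$ it is at most $2.85\cdot2.77$ when $A\le1.35$, and at most $2.65\cdot2.83$ when $A\ge1.35$. Therefore
\[
4\,\E(S-t)_+\le A-t+\frac{2\sigma^2+B^2}{\sqrt2+A}=\sqrt2-t,
\]
which again contradicts Eq.~(\ref{eq-contra}). \qeda

\end{document}
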